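# A Sharp Backbone-Width Threshold for Domain-Specific Adaptation Networks on Random Lattice Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Domain-Specific Adaptation Network (DSAN) of Luo, Kang, Yue and Xu solves elliptic interface problems with one shared backbone and a small adapter per subdomain. Its size is linear in the number $K$ of interfaces if the backbone width $D$ can stay fixed. We ask whether it can. We study the source-free conductivity problem with harmonic polynomial boundary data and $K$ small balls at independently occupied lattice sites. The networks use tanh, have fixed depth and polynomially bounded parameters, and minimize the continuous physics-informed loss. When the depth and the parameter exponent are large enough, there is a threshold at $D\asymp\sqrt{K/\log K}$. For widths between a fixed constant and a small multiple of this value, the loss tends to zero but the $L^2$ error stays bounded below. This happens although networks of bounded width approximate the solution to any fixed $L^2$ accuracy. Above a large multiple of the threshold, the error decays at any prescribed algebraic rate, with the parameter exponent depending on the rate. With a fixed adapter bottleneck, convergence therefore takes order $K^{3/2}/\sqrt{\log K}$ parameters, whereas $O(K/\log K)$ suffice if all inclusions share one adapter.

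## 1. Introduction

Composite materials lead to elliptic interface problems with many subdomains. Physics-informed neural networks [17] treat such problems without a fitted mesh, by penalizing the residuals of the equation and of the boundary and interface conditions. The solution branches can be represented by one network with a subdomain label [7], or by independent networks as in XPINN [8]. Luo, Kang, Yue and Xu [1] proposed an intermediate design, DSAN. A backbone of width $D$ is shared, and each subdomain adds an adapter with $O(Dr)$ parameters, where $r$ is the bottleneck dimension.

The error estimates in [1], like those in [19, 6], concern a fixed geometry. The parameter comparison in [1] instead lets the number $K$ of interfaces grow with $D$ fixed. This leaves a question between the two analyses: *how wide must the shared backbone be for training to give the right solution as $K\to\infty$?*

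Approximation theory suggests that a fixed width should do. The solutions converge in $L^2$ to a homogenized limit, and one network approximates that limit for all large $K$. Several works indicate, however, that residual minimization has difficulty with heterogeneous coefficients. Luo and Zhou [15] study the modified equation that appears when interface conditions are left out of the loss. For oscillatory coefficients, Leung, Lin and Zhang [13] give numerical evidence that the homogenized solution is not an optimum. Gangal, Kim and Carney [5] prove blow-up of the neural tangent kernel, and Katende [10] proves statistical lower bounds for strong residuals. Ye [20] obtains an order-one error bound for a class of localized multiscale finite element constructions. These results do not identify the global minimizers of a consistent interface loss, or the network size at which they become accurate.

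We answer the question for the source-free conductivity problem with harmonic polynomial boundary data and balls at random lattice sites. We use tanh networks of fixed depth with parameters bounded by $K^q$, where the depth and $q$ are sufficiently large. Both continuous objectives of [1] are covered, together with a range of $K$-dependent reweightings.

- If $D_0\le D\le c\sqrt{K/\log K}$, where $D_0$ is a constant, every minimizer has $L^2$ error bounded below (Theorem 3.5).
- If moreover $D=o(\sqrt{K/\log K})$, minimizers of the unnormalized objective converge to the solution with no inclusions. In dimension $d\ge3$, minimizers of the normalized objective become constant on the composite (Theorem 3.6).
- If $D\ge C\sqrt{K/\log K}$, every minimizer has error at most $K^{-\alpha}$, for any prescribed $\alpha$ and correspondingly large $q$ (Theorem 3.7).

The lower bound treats the vacant sites as a random training set. A narrow backbone cannot memorize them, so an equation imposed on the background also holds inside most inclusions.

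The upper bound stores the geometry in the backbone and solves local problems inside the network. It uses the local approximation spaces of Bebendorf and Hackbusch [3] and the tanh constructions of [4]. It also uses bit extraction and two-level table lookup [2, 18]; see [14] for sharp storage laws at fixed depth. Neumann-series inversion inside networks comes from [12] and was applied to local multiscale problems in [11]. Here the local systems are small enough to be inverted at fixed depth.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives a closed-form example. Section 5 concludes, and Appendix A contains the proofs.

## 2. Methodology

### 2.1. Elliptic Interface Problems with Random Inclusions

Let $U\Subset\Omega\subset\mathbb R^d$ and $h\in\{1,\frac12,\frac13,\dots\}$. The set of sites is $I_h=\{i\in\mathbb Z^d:hi\in U\}$. Site $i$ has the cell $Y_i=h(i+(-\frac12,\frac12)^d)$ and the ball $B_i$ of center $hi$ and radius $h/4$. It is occupied if $\omega_i=1$ and vacant if $\omega_i=0$.

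The occupied balls are the inclusions $\Omega_1,\dots,\Omega_K$, with boundaries $\Gamma_k$ and outward normal $n$. We identify each inclusion with its site. The background is $\Omega_0=\Omega\setminus\bigcup_k\overline{\Omega_k}$. With $\beta=1$ in $\Omega_0$ and $\beta=\kappa$ in the inclusions, the solution $u$ satisfies

$$
-\beta\Delta u=0\ \text{ in each }\Omega_j,\qquad [u]_{\Gamma_k}=[\beta\partial_nu]_{\Gamma_k}=0,\qquad u=g\ \text{ on }\partial\Omega. \tag{2.1}
$$

**Assumption 1.** The dimension is $d\ge2$. The domain $\Omega$ is bounded, connected and smooth, and $U$ is a connected Lipschitz domain. The constant $\kappa>0$ differs from $1$, and $g$ is a nonconstant harmonic polynomial. The variables $(\omega_i)_{i\in\mathbb Z^d}$ are independent, with $\mathbb P(\omega_i=1)=p\in(0,1)$.

Without inclusions, the solution would be $g$. Almost surely $Kh^d\to p|U|$, so the volume fraction stays positive.

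We use the stochastic homogenization theorem, combined with the locality of homogenized limits, in the following form [9]. There is a constant $\kappa^*$ such that, with $\bar\beta=\kappa^*$ in $U$ and $\bar\beta=1$ elsewhere, the following holds almost surely.

> **(H)** If $f_h\rightharpoonup f$ in $L^2(\Omega)$ along a sequence $h\to0$, then the solutions $y_h\in g+H_0^1(\Omega)$ of $-\nabla\cdot(\beta\nabla y_h)=f_h$ converge in $L^2(\Omega)$ to the solution $y\in g+H^1_0(\Omega)$ of $-\nabla\cdot(\bar\beta\nabla y)=f$.

The effective coefficient is scalar because the law of the medium has cubic symmetry. It lies between the harmonic and arithmetic means of the conductivity, so $\kappa^*\ne1$. We write $\bar u$ for the limit of $u$.

### 2.2. Domain-Specific Adaptation Network

**Network Architecture.** The backbone $\mathbf z=\mathcal B(x)\in\mathbb R^D$ consists of $L$ tanh layers of width $D$. As in [1], the branch used on $\Omega_j$ is

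$$
u_{\theta,j}(x)=W_{\rm o}\big(\mathbf z+A_j(\mathbf z)\big)+b_{\rm o},\qquad
A_j(\mathbf z)=W^j_{\rm up}\tanh\big(W^j_{\rm down}\mathbf z+\mathbf b^j_{\rm down}\big)+\mathbf b^j_{\rm up},
$$

with bottleneck dimension $1\le r\le D$. The admissible set $\Theta$ consists of all parameters with entries bounded in absolute value by $K^q$. The numbers $L$ and $q$ are fixed as $h\to0$. Each branch is a smooth function on all of $\Omega$.

**Physics-Informed Training Objective.** Write $\|\cdot\|_Z$ for the $L^2(Z)$ norm, and omit $Z$ when $Z=\Omega$. A piecewise $H^2$ function $w=\{w_j\}$ has residuals

$$
R_j=-\beta\Delta w_j,\qquad J_k=w_k-w_0,\qquad F_k=\kappa\partial_nw_k-\partial_nw_0 .
$$

With sums over $k=1,\dots,K$, set

$$
E_0=\|R_0\|_{\Omega_0}^2,\qquad E_1=\sum_k\|R_k\|^2_{\Omega_k},\qquad E_b=\|w_0-g\|^2_{\partial\Omega},
$$

$$
E_J=\frac1h\sum_k\|J_k\|_{\Gamma_k}^2,\qquad E_F=\frac1h\sum_k\|F_k\|^2_{\Gamma_k}.
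$$

For positive weights $\lambda=(\lambda_0,\lambda_1,\lambda_b,\lambda_J,\lambda_F)$, which may depend on $h$ and on the geometry, define

$$
\mathcal E=\sum_sE_s,\qquad \mathcal L_\lambda=\sum_s\lambda_sE_s,\qquad \lambda_*=\min_s\lambda_s .
$$

**Assumption 2.** There is a constant $a\ge1$ such that, for small $h$,

$$
\max_s\lambda_s\le K^a\lambda_*,\qquad \min\{\lambda_0,\lambda_b,\lambda_J\}\le a\lambda_* .
$$

Both objectives of [1] satisfy this assumption.

- The residual functional $\mathcal J_{\rm c}$ is the sum of all squared $L^2$ residuals. It has $\lambda=(1,1,1,h,h)$ and $\lambda_*\asymp K^{-1/d}$.
- The population loss $\mathcal L_{\rm c}$ averages the mean-square residuals over the subdomains and over the interfaces, with any four fixed positive weights. It has $\lambda\asymp(h^d,1,1,h^2,h^2)$ and $\lambda_*\asymp K^{-1}$.

We call $\hat\theta\in\Theta$ *trained* if

$$
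\mathcal L_\lambda(u_{\hat\theta})\le\inf_{\theta\in\Theta}\mathcal L_\lambda(u_\theta)+\varepsilon\lambda_*,\qquad 0\le\varepsilon\le1. \tag{2.2}
$$

For $\mathcal L_{\rm c}$, this includes empirical training whenever the optimization and sampling terms in [1, Corollary 3.5] sum to at most $\lambda_*$.

## 3. Stability, Error and Complexity Analysis

Assumptions 1 and 2 are in force from now on. All statements hold almost surely, and all inequalities hold for sufficiently small $h$. Constants are deterministic. They may depend on the problem data and on $a$, $L$ and $q$, but not on $h$, $D$ or $r$.

### 3.1. Residual Stability Analysis

We first make the stability estimate of [1] uniform in $K$, and include the oscillation of the error on cells. Let $\langle e\rangle_i$ be the mean of $e$ over $Y_i$, and put

$$
|e|_h^2=h^{-2}\sum_{i\in I_h}\|e-\langle e\rangle_i\|_{Y_i}^2 .
$$

**Lemma 3.1 (Uniform stability).** *Every piecewise $H^2$ function $w$ satisfies*

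$$
\|w-u\|^2+|w-u|_h^2\le C\mathcal E(w)\le C\lambda_*^{-1}\mathcal L_\lambda(w).
$$

*If $u$ is replaced by the solution of (2.1) with source $R_0\mathbf 1_{\Omega_0}$, then $E_0$ may be omitted from $\mathcal E$.*

Thus a loss of size $o(\lambda_*)$ guarantees accuracy. A loss of size $O(\lambda_*)$ is already available at bounded width.

**Lemma 3.2 (Small loss at bounded width).** *For each $L\ge2$ there are $D_0$ and $q_0$ such that $\inf_\Theta\mathcal L_\lambda\le C\lambda_*$ whenever $D\ge D_0$ and $q\ge q_0$.*

For $\mathcal J_{\rm c}$, the function behind this bound is

$$
w_0=g,\qquad w_k=\kappa^{-1}g+(1-\kappa^{-1})g(x_k), \tag{3.1}
$$

where $x_k$ is the center of $\Omega_k$. It satisfies the equation and the flux and boundary conditions exactly. Its jumps are only $O(h)$, because each adapter supplies its own constant.

### 3.2. Generalization and Approximation Error

The loss evaluates the background branch only on $\overline{\Omega_0}$. The next lemma shows that it nevertheless controls this branch inside most inclusions.

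**Lemma 3.3 (Vacant sites control occupied sites).** *For every $D$ and every $\theta\in\Theta$, there is a set $S\subset I_h$ with $|S|\le CD^2\log K$ such that*

$$
\sum_{i\in I_h\setminus S}\|\Delta u_{\theta,0}\|_{B_i}^2\le C\big(\|\Delta u_{\theta,0}\|^2_{\Omega_0}+h^2\big).
$$

As a result, a narrow network obeys a macroscopic equation in which the inclusions do not appear. Set

$$
\rho=\Big(\frac{D^2\log K}{K}\Big)^{1/(d+1)} .
$$

**Proposition 3.4 (Macroscopic equation of a narrow network).** *Let $w$ be piecewise $H^2$, with $w_0=u_{\theta,0}$ for some $\theta\in\Theta$ and with arbitrary inclusion branches. For every $\psi\in H^2(\Omega)\cap H_0^1(\Omega)$,*

$$
\begin{aligned}
\Big|\int_\Omega(w-g)\Delta\psi+\int_{\Omega_0}R_0\psi\Big|\le{}& C\min\{E_0,E_1+E_F\}^{1/2}\|\psi\|+E_b^{1/2}\|\partial_n\psi\|_{\partial\Omega}\\
&+C\rho\,(1+\mathcal E)^{1/2}\|\psi\|_{H^2}.
\end{aligned} \tag{3.2}
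$$

The operator in (3.2) is $\Delta$, whereas the true limit is governed by $\nabla\cdot(\bar\beta\nabla\,\cdot)$. This gives the lower half of the threshold.

**Theorem 3.5 (Failure below the threshold).** *Let $L\ge2$ and $q\ge q_0$. There is $c>0$ such that, if $D_0\le D\le c\sqrt{K/\log K}$, every trained network satisfies*

$$
c\lambda_*\le\mathcal L_\lambda(u_{\hat\theta})\le C\lambda_*\qquad\text{and}\qquad\|u_{\hat\theta}-u\|\ge c .
$$

For any $\delta>0$, emulating a polynomial approximation of $\bar u$ gives a DSAN with $L^2$ error below $\delta$ and width independent of $K$. The class therefore contains accurate networks, but the loss does not select them. Larger inclusion adapters do not help, since Proposition 3.4 allows arbitrary inclusion branches. For the same reason, the proof of Theorem 3.5 also applies to XPINN with networks of width $D$.

For the two objectives of [1], we can describe what training produces instead.

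**Theorem 3.6 (Limits below the threshold).** *Let $L\ge2$, $q\ge q_0$ and $D\ge D_0$, and let $\hat\theta$ be trained.*

1. *For $\mathcal J_{\rm c}$, we have $\|u_{\hat\theta}-g\|\le C(K^{-1/(2d)}+\rho)$.*
2. *For $\mathcal L_{\rm c}$ with $d\ge3$, if $\rho\to0$, then $\min_{t\in\mathbb R}\|u_{\hat\theta}-t\|_U\to0$.*

Increasing the width by a constant factor past the range of Theorem 3.5 removes the failure.

**Theorem 3.7 (Accuracy above the threshold).** *There are $L_1\ge2$ and $C_1$, depending only on the data in Assumption 1, with the following property. For every $L\ge L_1$ and $\alpha>0$ there is $q_1$ such that, if $q\ge q_1$ and $D\ge C_1\sqrt{K/\log K}$, then some $\theta\in\Theta$ satisfies*

$$
\max_{0\le j\le K}\|u_{\theta,j}-u\|_{C^2(\overline{\Omega_j})}\le K^{-\alpha},\qquad A_0=0,\quad A_1=\dots=A_K .
$$

*Moreover, every trained network satisfies $\|u_{\hat\theta}-u\|\le K^{-\alpha}+C\sqrt\varepsilon$. This remains true if training is restricted to networks with $A_1=\dots=A_K$.*

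### 3.3. Parameter Complexity Analysis

The parameter count of DSAN is [1]

$$
P_{\rm DSAN}=(L-1)D^2+(d+L+1)D+1+(K+1)(2Dr+D+r).
$$

Substituting the widths from Theorems 3.5 and 3.7 gives the cost of convergence.

**Corollary 3.8 (Parameters needed for convergence).** *Fix $r$, $L\ge L_1$ and a sufficiently large $q$, and let $D\ge\max\{D_0,r\}$ depend on $K$. If the $L^2$ errors of exact minimizers tend to zero, then*

$$
P_{\rm DSAN}\ge c\,K^{3/2}(\log K)^{-1/2}.
$$

*A count of this order suffices. If all inclusions share one adapter, $O(K/\log K)$ parameters suffice.*

XPINN with a common width $D\ge D_0$ needs at least order $K^2/\log K$ parameters, so DSAN keeps an advantage over it. The cost of DSAN is superlinear because the background forces $D$ to grow, and each of the $K+1$ adapters has size proportional to $D$.

## 4. Example: A Composite Ball in a Uniform Field

Let $\Omega$ be the unit ball in $\mathbb R^3$, let $U$ be the concentric ball of radius $1/2$, and let $g$ be the first coordinate function. The homogenized solution has the form $\gamma g$ in $U$ and $(\gamma_1+\gamma_2|x|^{-3})g$ outside. The boundary and transmission conditions give $\gamma=24/(17+7\kappa^*)$, which is neither $0$ nor $1$.

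For sufficiently large $L$ and $q$, the theorems give the following behavior of exact minimizers. The entries are proved limits and involve no computation.

| Backbone width | Objective | Minimum loss | Limit on $U$ |
|---|---|---|---|
| $D_0\le D=o(\sqrt{K/\log K})$ | $\mathcal J_{\rm c}$ | $\asymp K^{-1/3}$ | $g$ |
| $D_0\le D=o(\sqrt{K/\log K})$ | $\mathcal L_{\rm c}$ | $\asymp K^{-1}$ | $0$, after subtracting the mean |
| $D\ge C_1\sqrt{K/\log K}$ | either | $o(\lambda_*)$ | $\gamma g$ |

This is consistent with the experiments in [1]. In the 27-inclusion benchmark there, the jump data are chosen so that the background solution is one prescribed smooth function. Each inclusion solution is a multiple of that function plus a constant, as in (3.1). The background of that benchmark carries no information about the inclusions, so the backbone does not have to store their positions.

## 5. Conclusions

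For random lattice composites, and for sufficiently large fixed depth and parameter exponent, the backbone width needed by DSAN has order $\sqrt{K/\log K}$. Below this scale, a vanishing loss coexists with an error of order one. Above it, the minimizers are accurate, and one adapter can serve all inclusions.

The results concern near-global minimizers with polynomially bounded parameters and say nothing about optimizer dynamics. The depth $L_1$ is not optimized. Assumption 2 excludes losses in which the flux weight or the inclusion PDE weight is much smaller than each of $\lambda_0$, $\lambda_b$ and $\lambda_J$. The lower bound also uses that the backbone receives only $x$, so it does not cover inputs that encode the geometry, such as level-set features.

## Appendix A. Proofs

We use standard regularity for transmission problems across smooth interfaces [16, Chapter 4]. Solutions with $L^2$ sources are piecewise $H^2$, and source-free solutions are piecewise smooth, with the corresponding local estimates.

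Let $w$ and $\phi$ be piecewise $H^2$, where $\phi\in H_0^1(\Omega)$ has continuous flux $\beta\partial_n\phi$. Green's formula on each subdomain gives

$$
-\int_\Omega w\,\beta\Delta\phi=\sum_j\int_{\Omega_j}R_j\phi+\sum_k\int_{\Gamma_k}\big(F_k\phi-J_k\,\beta\partial_n\phi\big)-\int_{\partial\Omega}w_0\,\partial_n\phi . \tag{A.1}
$$

Throughout, $\eta\in C_c^\infty(\Omega)$ is a fixed cutoff equal to $1$ near $\overline U$.

### A.1. Proof of Lemma 3.1

Let $e=w-u$ and $T^2=\|e\|^2+|e|_h^2$, and set

$$
z=e+h^{-2}\sum_{i\in I_h}(e-\langle e\rangle_i)\mathbf 1_{Y_i}.
$$

Then $\int ez=T^2$ and $h\|z\|\le2T$. The Poincaré inequality on each cell gives $\|z\|_{H^{-1}}\le CT$.

Let $\phi\in H_0^1(\Omega)$ solve $-\nabla\cdot(\beta\nabla\phi)=z$, so that $\|\phi\|_{H^1}\le CT$. The trace theorem and the local piecewise $H^2$ estimate on the unit cell rescale to

$$
h\|\phi\|_{\Gamma_k}^2+h\|\beta\partial_n\phi\|^2_{\Gamma_k}\le C\big(\|\phi\|^2_{H^1(Y_k)}+h^2\|z\|_{Y_k}^2\big).
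$$

The sum over $k$ is at most $CT^2$. In a fixed neighborhood of $\partial\Omega$ we have $\beta=1$ and $z=e$, so boundary regularity gives $\|\partial_n\phi\|_{\partial\Omega}\le CT$.

The function $e$ has the same residuals $R_j,J_k,F_k$ as $w$, and boundary value $w_0-g$. Applying (A.1) to $e$ and using Cauchy–Schwarz yields $T^2\le CT\mathcal E^{1/2}$. For the last assertion the argument is the same, except that the background residual of $e$ vanishes. ∎

### A.2. Network Emulation and Proof of Lemma 3.2

A quantity is *polynomially bounded* if it is $O(h^{-C})$ for some $C$. It is *subpolynomial* if it is $O(h^{-\gamma})$ for every $\gamma>0$, and *negligible* if it is $O(h^\gamma)$ for every $\gamma>0$. All bounds below are uniform in the geometry. All dimensions, widths and inputs are polynomially bounded. Put

$$
\tau=\log(1/h),\qquad H(t)=\tfrac12\big(1+\tanh(t/h^2)\big).
$$

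Let $\Phi$ be a map that is $C^2$ near a set $X$, where both may depend on $h$. We say that $\Phi$ is *emulated on $X$* with a given depth and width if the following holds for every $\gamma>0$. For small $h$, a tanh network of that depth and at most that width, with affine output and polynomially bounded parameters, matches $\Phi$ and its first two derivatives on $X$ within $h^\gamma$. The exponent in the parameter bound may depend on $\gamma$.

Emulation is preserved under parallel evaluation, where widths add, and under affine maps with polynomially bounded coefficients. It is also preserved under composition, where depths add. To see this, choose the outer network first. Its derivatives up to order three are polynomially bounded everywhere, so a sufficiently accurate inner network gives the required error.

We need five constructions. The first and third follow the method of [4].

**(E1) Polynomials.** *A polynomial of fixed degree in a fixed number of variables, with polynomially bounded coefficients, is emulated with depth one and bounded width.*

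Such a polynomial is a linear combination of powers of fixed linear forms. For $j\ge1$, choose $b$ with $\tanh^{(j)}(b)\ne0$. Taylor's theorem shows that

$$
\frac{1}{\delta^j\tanh^{(j)}(b)}\sum_{i=0}^j(-1)^{j-i}\binom ji\tanh(b+i\delta t)
$$

differs from $t^j$, with two derivatives, by $O(\delta(1+|t|)^{j+1})$. Take $\delta$ to be a large power of $h$. In particular, we can multiply values and carry them through additional layers.

**(E2) Step functions.** *A vector-valued step function of one variable, with $n$ jumps and polynomially bounded values, is emulated with depth one and width $n$ at distance at least $1/4$ from its jumps.*

Replace each unit step by a translate of $H$. The errors and their derivatives are exponentially small.

**(E3) Smooth functions.** *Let $\Phi$ be a smooth function on a cube of dimension at most $d$ and subpolynomial side. If its derivatives of each fixed order are subpolynomial, it is emulated with depth two and width $h^{-1/4}$.*

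Divide the cube into at most $h^{-1/5-o(1)}$ subcubes of side at most $\delta=h^{1/(5d)}$. To the subcube $\nu=\prod_j[t_j,t_j']$ associate

$$
\pi_\nu(x)=\prod_j\big(H(x_j-t_j)-H(x_j-t'_j)\big),
$$

where $H$ is replaced by $1$ at the lowest endpoint and by $0$ at the highest. Then $\sum_\nu\pi_\nu=1$. Each $\pi_\nu$ is $O(h^{-4})$ in $C^2$, and is exponentially small with its derivatives at distance at least $\delta$ from $\nu$.

Let $p_\nu$ be the Taylor polynomial of $\Phi$ of degree $s$ at the center of $\nu$. Then $\sum_\nu\pi_\nu(p_\nu-\Phi)$ is $O(h^{-5}\delta^{s-1})$ in $C^2$. Choose $s$ according to the required accuracy. The first layer computes $x$ and the translates of $H$, and the second applies (E1) to each $\pi_\nu p_\nu$. The width is $C_sh^{-1/5-o(1)}\le h^{-1/4}$.

**(E4) Small matrix inverses.** *Consider symmetric matrices $M$ of order $n\le\tau^C$ with spectrum between $1$ and $\kappa$. There is a polynomial map $\mathcal I$, with $\mathcal I(M)-M^{-1}$ negligible, that is emulated on these matrices with bounded depth and width $h^{-1/2}$.*

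Put $\kappa_+=\max\{1,\kappa\}$, $Z=I-M/\kappa_+$ and $s=\lceil\tau^{2/3}\rceil$. Define

$$
\mathcal I(M)=\kappa_+^{-1}\Big(\sum_{j=0}^{s-1}Z^j\Big)\Big(\sum_{j=0}^{s-1}(Z^s)^j\Big)=\kappa_+^{-1}\sum_{j=0}^{s^2-1}Z^j .
$$

The norm of $Z$ is bounded by a constant less than $1$, so the error is $O(e^{-c\tau^{4/3}})$, which is negligible.

For $1\le j\le s$, each entry of $Z^j$ is a sum of $n^{j-1}$ products of $j$ numbers in $[-1,1]$. We use the polarization identity

$$
t_1\cdots t_j=\frac{j^j}{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\frac{\sigma_1t_1+\dots+\sigma_jt_j}{j}\Big)^j .
$$

All these entries are thus linear combinations of at most $sn(2n)^s$ functions $t\mapsto t^j$, evaluated at linear forms with values in $[-1,1]$. This number and the coefficients are subpolynomial. The $m$th derivative of $t^j$ is at most $s^m$ on $[-1,1]$, so (E3) applies. Repeat the construction with $Z^s$ in place of $Z$, and multiply the two sums by (E1). This is the familiar trade of depth for size from circuit complexity.

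**(E5) Passing to DSAN.** *Suppose a pair $(v,v')$ is emulated on $\overline\Omega$, and let $s_1,\dots,s_K$ be uniformly bounded constants. With one more neuron and $r=1$, a DSAN with polynomially bounded parameters approximates $v$ on $\Omega_0$ and $v'+s_k$ on $\Omega_k$, in $C^2$, to any prescribed power of $h$.*

Use the hidden layers of the emulating network as the backbone. Its outputs $\hat v$ and $\hat v'$ are affine in $\mathbf z$. Let the shared output layer compute $\hat v$, and set $A_0=0$. Add a latent coordinate with value $0$ and output weight $1$. Let $A_k$ write

$$
\delta^{-1}\tanh\big(\delta(\hat v'-\hat v)\big)+s_k
$$

into that coordinate, where $\delta$ is a large power of $h$. Larger $D$ and $r$ are obtained by padding with zeros, and larger depth by (E1).

**Proof of Lemma 3.2.** Let $\zeta$ be a fixed $C^2$ tensor-product cubic spline equal to $0$ near $\overline U$ and to $1$ near $\partial\Omega$. Consider three functions.

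- For the function $0$, only $E_b$ is nonzero.
- For $\zeta g$, only $E_0$ is nonzero.
- For (3.1), only $E_J$ is nonzero.

In each case the nonzero term is $O(1)$. For (3.1), this follows from $|J_k|\le Ch$ and $\sum_k|\Gamma_k|\le C/h$. By Assumption 2, one of the three functions has loss at most $C\lambda_*$.

Each function has the form required in (E5), with a pair emulated at depth two and bounded width. For the first and third this follows from (E1). The function $\zeta g$ is a polynomial in $x$ and finitely many truncated cubes $(x_j-t)_+^3$. Moreover, $t_+^3$ differs from $\frac12t^3(1+\tanh(t/\delta))$ by $O(\delta)$ in $C^2$. One layer computes $x$ and these tanh factors, and (E1) supplies the second.

Finally, a perturbation of size $\delta$ in piecewise $C^2$ changes each $E_s^{1/2}$ by at most $C\delta/h$. Since $\max_s\lambda_s\le K^a\lambda_*$, a sufficiently accurate emulation still has loss $O(\lambda_*)$. ∎

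### A.3. Proof of Lemma 3.3

Let $N=|I_h|$, so that $K\le N\le CK$. The claim is trivial for $D>N$. Fix $D\le N$.

The background branches with $r=D$ and parameters bounded by $N^q$ form a deterministic class that contains all the branches under consideration. They depend on $O(D^2)$ parameters. By the chain rule, the parameter derivatives of their Laplacians are bounded by $N^C$ on $\overline\Omega$. A grid in parameter space therefore gives a deterministic set $\mathcal N$ with

$$
\log|\mathcal N|\le CD^2\log N,
$$

such that each of these Laplacians is uniformly within $h$ of an element of $\mathcal N$.

For $\varphi\in\mathcal N$, order the sites by decreasing $a_i=\|\varphi\|^2_{B_i}$, breaking ties deterministically. By Hoeffding's inequality, the probability that fewer than $(1-p)n/2$ of the first $n$ sites are vacant is at most $e^{-(1-p)^2n/2}$.

Take $n_0=\lceil C'D^2\log N\rceil$ with $C'$ large. Summing over $n>n_0$, $\varphi\in\mathcal N$ and $D\le N$ gives total probability at most $N^{-2}$. By the Borel–Cantelli lemma, none of these events occurs for small $h$.

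Let $S$ consist of the first $\min\{n_0,N\}$ sites. If $a_i>t$ for some $i\notin S$, then $\{i:a_i>t\}$ is an initial segment longer than $n_0$. Hence, for every $t\ge0$,

$$
\#\{i\notin S:a_i>t\}\le\frac2{1-p}\,\#\{i\text{ vacant}:a_i>t\}.
$$

Integrate in $t$. The vacant balls are disjoint subsets of $\Omega_0$, so

$$
\sum_{i\notin S}\|\varphi\|_{B_i}^2\le\frac{2}{1-p}\|\varphi\|^2_{\Omega_0}.
$$

Choosing $\varphi$ uniformly within $h$ of $\Delta u_{\theta,0}$ proves the lemma. ∎

### A.4. Proof of Proposition 3.4

Write $v=u_{\theta,0}$, regarded as a function on all of $\Omega$. Take $S$ from Lemma 3.3 and put $Y_S=\bigcup_{i\in S}Y_i$. Then $|Y_S|\le C\rho^{d+1}$. Hölder's inequality and the embedding $H^1\subset L^{2(d+1)/(d-1)}$ give

$$
\|\psi\|_{H^1(Y_S)}\le C\rho\|\psi\|_{H^2}. \tag{A.2}
$$

We also have $h\le C\rho$. Since $|u|_h\le C\|\nabla u\|\le C$, Lemma 3.1 gives $|w|_h\le C(1+\mathcal E)^{1/2}$. Call a term *admissible* if it is bounded by $C\rho(1+\mathcal E)^{1/2}\|\psi\|_{H^2}$.

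*Step 1: flattening the test function.* Let $\xi_k\in C_c^\infty(Y_k)$ be a rescaled fixed cutoff equal to $1$ near $\overline{\Omega_k}$. Put

$$
\varphi_k=\xi_k(\psi-\langle\psi\rangle_k),\qquad \psi^\flat=\psi-\sum_k\varphi_k .
$$

The Poincaré inequality gives

$$
\|\varphi_k\|\le Ch\|\nabla\psi\|_{Y_k},\qquad h\|\Delta\varphi_k\|\le C\big(\|\nabla\psi\|_{Y_k}+h\|\Delta\psi\|_{Y_k}\big). \tag{A.3}
$$

The function $\psi^\flat$ is constant near each inclusion. It therefore has zero flux on each $\Gamma_k$, and $\beta\Delta\psi^\flat=\Delta\psi^\flat$. Apply (A.1) with $\phi=\psi^\flat$, and use $\int_\Omega g\Delta\psi=\int_{\partial\Omega}g\,\partial_n\psi$. This gives

$$
\begin{aligned}
\int_\Omega(w-g)\Delta\psi+\int_{\Omega_0}R_0\psi={}&\int_{\partial\Omega}(w_0-g)\partial_n\psi+\sum_k\int_{\Omega_0}R_0\varphi_k\\
&-\sum_k\langle\psi\rangle_k\,m_k+\sum_k\int_{Y_k}w\,\Delta\varphi_k,
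\end{aligned} \tag{A.4}
$$

where, by the divergence theorem,

$$
m_k=\int_{\Omega_k}R_k+\int_{\Gamma_k}F_k=-\int_{\Omega_k}\Delta v .
$$

The first term on the right of (A.4) is at most $E_b^{1/2}\|\partial_n\psi\|_{\partial\Omega}$. The second is admissible by (A.3).

*Step 2: the third term.* The first expression for $m_k$ gives

$$
|\langle\psi\rangle_km_k|\le C\big(\|R_k\|_{\Omega_k}+h^{-1/2}\|F_k\|_{\Gamma_k}\big)\|\psi\|_{Y_k}.
$$

The full sum is therefore at most $C(E_1+E_F)^{1/2}\|\psi\|$, and its part over $S$ is admissible by (A.2). The second expression for $m_k$ and Lemma 3.3 bound the part outside $S$ by $C(E_0^{1/2}+h)\|\psi\|$. These two estimates produce the minimum in (3.2).

*Step 3: the fourth term.* Since $\Delta\varphi_k$ has mean zero, (A.3) gives

$$
\sum_{k\in S}\Big|\int_{Y_k} w\,\Delta\varphi_k\Big|\le C|w|_h\big(\|\nabla\psi\|_{Y_S}+h\|\Delta\psi\|\big),
$$

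which is admissible. For $k\notin S$, integrate the smooth function $v$ by parts over the whole cell:

$$
\int_{Y_k}w\,\Delta\varphi_k=\int_{Y_k}\varphi_k\Delta v+\int_{\Omega_k}(w_k-v)\Delta\psi .
$$

By Lemma 3.3 and (A.3), the first integrals sum to at most $Ch(1+E_0)^{1/2}\|\nabla\psi\|$.

The function $w_k-v$ has boundary value $J_k$ and Laplacian $-R_k/\kappa-\Delta v$. The $L^2$ estimate for the Dirichlet problem in a ball gives

$$
\|w_k-v\|_{\Omega_k}\le C\big(h^{1/2}\|J_k\|_{\Gamma_k}+h^2\|R_k\|_{\Omega_k}+h^2\|\Delta v\|_{\Omega_k}\big).
$$

The second integrals therefore sum to at most $Ch(1+\mathcal E)^{1/2}\|\Delta\psi\|$. Both sums are admissible. ∎

### A.5. Proofs of Theorems 3.5 and 3.6

By Lemma 3.2 and (2.2), every trained network satisfies

$$
\lambda_*\mathcal E\le\mathcal L_\lambda\le\Lambda\lambda_* \tag{A.5}
$$

with a fixed constant $\Lambda$. We also use the following observation for $y\in H^1(\Omega)$:

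$$
\Delta y=\nabla\cdot(\bar\beta\nabla y)\ \text{ in }\Omega\quad\Longrightarrow\quad y\text{ is constant on }U. \tag{A.6}
$$

Indeed, testing with $\eta y$ gives $(\kappa^*-1)\int_U|\nabla y|^2=0$.

**Proof of Theorem 3.5.** The function $\bar u$ is harmonic away from the null set $\partial U$. If $\Delta\bar u$ belonged to $L^2(\Omega)$, it would vanish. Then $\bar u=g$, and (A.6) would make the polynomial $g$ constant. Hence the functional $\psi\mapsto\int(\bar u-g)\Delta\psi$ on $C_c^\infty(\Omega)$ is unbounded in the $L^2$ norm.

For $\psi\in C_c^\infty(\Omega)$, (3.2) and (A.5) give

$$
\Big|\int_\Omega(u_{\hat\theta}-g)\Delta\psi\Big|\le C_2\big(\|\psi\|+\rho\|\psi\|_{H^2}\big).
$$

Fix $\psi$ with $\int(\bar u-g)\Delta\psi=1$ and $C_2\|\psi\|\le\frac14$. If $c$ is small and $D\le c\sqrt{K/\log K}$, the right side is at most $\frac12$. By (H), $\int(u-g)\Delta\psi\ge\frac34$ for small $h$. Therefore

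$$
\|u_{\hat\theta}-u\|\ge\frac1{4\|\Delta\psi\|}.
$$

Lemma 3.1 now gives the lower bound on the loss, and (A.5) gives the upper bound. ∎

**Proof of Theorem 3.6.** For $\mathcal J_{\rm c}$, (A.5) gives $E_0+E_b\le\Lambda h$. Let $\psi\in H^2\cap H_0^1$ solve $\Delta\psi=u_{\hat\theta}-g$, so that $\|\psi\|_{H^2}\le C\|u_{\hat\theta}-g\|$. Then (3.2) gives $\|u_{\hat\theta}-g\|\le C(h^{1/2}+\rho)$, which is the first assertion.

For $\mathcal L_{\rm c}$ with $d\ge3$, (A.5) gives

$$
E_0\le\Lambda,\qquad E_1+E_b+E_J+E_F\le Ch^{d-2}\to0 .
$$

From any sequence $h\to0$, extract a subsequence along which $R_0\mathbf 1_{\Omega_0}\rightharpoonup f$ in $L^2$. By the last assertion of Lemma 3.1 and by (H), $u_{\hat\theta}$ converges in $L^2$ to some $y\in H^1(\Omega)$ with $-\nabla\cdot(\bar\beta\nabla y)=f$. Passing to the limit in (3.2) gives $-\Delta y=f$ as well. By (A.6), $y$ is constant on $U$. Since the original sequence was arbitrary, the second assertion follows. ∎

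### A.6. Proof of Theorem 3.7

Let $W=(h^{-d}/\tau)^{1/2}\asymp\sqrt{K/\log K}$. Since $d\ge2$, subpolynomially many networks of width $h^{-1/2}$ have total width $o(W)$.

In Steps 1–4 we use the variable $y=x/h$, and set $\omega_i=0$ for $i\notin I_h$. By the maximum principle, $u$ is uniformly bounded.

*Step 1: local expansions.* Let $O=(-\frac23,\frac23)^d$ and $O'=(-\frac34,\frac34)^d$. The patch $i+O'$ meets no ball except that of site $i$. For $b\in\{0,1\}$, let $\mathcal H^b(O)$ be the space of source-free weak solutions in $L^2(O)\cap H^1_{\rm loc}(O)$ when the central site has state $b$. Define $\mathcal H^b(O')$ in the same way.

We use the following result of Bebendorf and Hackbusch [3, Section 2]. For $0<\delta<1/2$, there is a subspace of $\mathcal H^b(O)$, of dimension $O(\log^{d+1}(1/\delta))$, that approximates every $w\in\mathcal H^b(O')$ in $L^2(O)$ within $\delta\|w\|_{O'}$.

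Take $\delta=e^{-\tau^2}$. Let $\phi^b_1,\dots,\phi^b_m$ be an $L^2(O)$-orthonormal basis of this subspace, padded with zeros so that $m=O(\tau^{2d+2})$ is the same for both values of $b$.

Choose a smooth function $\chi$ supported in $[-\frac58,\frac58]^d$ whose integer translates sum to $1$. It equals $1$ near the central ball and vanishes near all other balls. For patches $i+O'$ contained in $h^{-1}\Omega$, put

$$
\psi^b_{ij}=(\chi\phi^b_j)(\cdot-i),\qquad c^b_{ij}=\mathbf 1_{\{\omega_i=b\}}\int_Ou(i+y)\phi_j^b(y)\,dy . \tag{A.7}
$$

The coefficients are uniformly bounded. On $\operatorname{supp}\chi$, every piecewise $C^s$ norm of an element of $\mathcal H^b(O)$ is bounded by $C_s$ times its $L^2(O)$ norm. It follows that the $\psi^b_{ij}$ are uniformly piecewise smooth, and that

$$
\chi(\cdot-i)\,u-\sum_{b,j}c^b_{ij}\psi^b_{ij}\quad\text{is negligible in piecewise }C^2\text{ and in }H^1 . \tag{A.8}
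$$

*Step 2: a short record determines a block.* Let $\ell=\lceil\tau^{2d+3}\rceil$. Partition $\mathbb Z^d$ into blocks $Q=\ell\nu+\{0,\dots,\ell-1\}^d$, $\nu\in\mathbb Z^d$. Call a block *active* if all its patches lie in $h^{-1}\Omega$. Let $\partial Q$ be its outermost layer of sites, and let $Q^\circ=Q\setminus\partial Q$.

The *record* of an active block consists of the bits $\omega_i$ for $i\in Q$ and the coefficients $c^b_{ij}$ for $i\in\partial Q$. We show how to recover the other coefficients from it.

Let $w^\circ$ and $w^\partial$ be the sums of the terms $c^b_{ij}\psi^b_{ij}$ over $Q^\circ$ and over $\partial Q$, respectively. On $O_Q=\bigcup_{i\in Q^\circ}(i+O)$, the translates $\chi(\cdot-i)$ with $i\in Q$ sum to $1$. By (A.8), $w^\circ+w^\partial-u$ is negligible in $H^1(O_Q)$.

Let $X\subset H_0^1(O_Q)$ be the span of all $\psi^b_{ij}$ with $i\in Q^\circ$, including both values of $b$. Up to translation, $X$ is independent of the block and of the geometry. Fix a basis $e_1,\dots,e_n$ that is orthonormal for the Dirichlet inner product. Then $n\le2m\ell^d$, and $\|e_\mu\|_{O_Q}\le C\ell$ by the Poincaré inequality. Define

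$$
M_{\mu\mu'}=\int\beta\nabla e_\mu\cdot\nabla e_{\mu'},\qquad
f_\mu=\int\beta\nabla w^\partial\cdot\nabla e_\mu=\int\nabla w^\partial\cdot\nabla e_\mu .
$$

The last equality holds because, on each ball, one of $w^\partial$ and $e_\mu$ vanishes. Thus $M$ is a fixed affine function of the bits, with spectrum between $1$ and $\kappa$. The vector $f$ is a fixed linear function of the stored coefficients.

Write $w^\circ=\sum_\mu\xi_\mu e_\mu$. Since $\int\beta\nabla u\cdot\nabla e_\mu=0$, the vector $M\xi+f$ is negligible. Hence

$$
\tilde w=w^\partial-\sum_\mu\big(\mathcal I(M)f\big)_\mu e_\mu
$$

differs negligibly from $u$ in $L^2(O_Q)$.

For $i\in Q^\circ$, define $\tilde c^b_{ij}$ by (A.7) with $\tilde w$ in place of $u$. For $i\in\partial Q$, set $\tilde c^b_{ij}=c^b_{ij}$. Then $\tilde c-c$ is negligible. The map from the record to $\tilde c$ is the same for all blocks. It consists of affine maps with subpolynomial coefficients, one application of $\mathcal I$, and two rounds of subpolynomially many products. By (E1) and (E4), it is emulated with bounded depth and width $o(W)$.

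*Step 3: storing the records.* Pack the bits of each record into integers of $\lfloor\frac12\log_2(1/h)\rfloor$ bits. A record then consists of

$$
T=O(\ell^d/\tau+m\ell^{d-1})=O(\ell^d/\tau)
$$

numbers. By (E2), its bits can be unpacked with depth one and width $O(Th^{-1/2})=o(W)$.

Fix one of the $2^d$ parity classes of $\nu$. Take all blocks of that class whose centers lie in a cube of side $O(1/h)$ containing $h^{-1}\Omega$. Give the inactive ones the zero record, for which $\tilde c=0$. The number of these blocks is $n_Q=O((h\ell)^{-d})$, so

$$
n_QT=O(W^2).
$$

Their centers $y_Q$ form a product grid of spacing $2\ell$. Let $G$ be the union of the cubes $|y-y_Q|_\infty\le0.9\ell$. On $G$, the nearest center $y_Q$ and its lexicographic number $\iota\in\{0,\dots,n_Q-1\}$ are sums of univariate step functions of the coordinates. These have $O(1/(h\ell))=O(W)$ jumps, so (E2) applies.

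Put $n'=\lceil W/T\rceil$ and write $\iota=n'\iota_1+\iota_2$ with $0\le\iota_2<n'$. The index $\iota_1$ takes $O(W)$ values. The record numbered $\iota$ is retrieved in three layers.

1. Compute $\iota_1$ and the $n'$ records numbered $n'\iota_1,\dots,n'\iota_1+n'-1$, using zeros past the end of the list. Together they form a step function of $\iota$ with $O(W)$ jumps, at half-integers, and $n'T+1=O(W)$ components.
2. Compute the $n'$ indicators of the possible values of $\iota_2=\iota-n'\iota_1$, again by (E2).
3. Multiply each of the $n'$ records by its indicator and add the results. This uses $n'T=O(W)$ products.

The required values are carried forward by (E1). Thus the map $y\mapsto(y-y_Q,\tilde c)$ is emulated on $G$ with bounded depth and width $O(W)$.

*Step 4: assembling the blocks.* Extend each $\chi\phi^b_j$ smoothly from the outside of the central ball. Separately, extend it smoothly from the inside. Both extensions can be chosen with support in $[-\frac58,\frac58]^d$ and with uniform bounds on derivatives of each order.

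Fix one of the two kinds of extension. Let $V$ be the sum of the terms $\tilde c^b_{ij}\psi^b_{ij}$, extended in this way, over the blocks of the chosen parity class. Each block contributes a function supported in $|y-y_Q|_\infty\le0.6\ell$. By Step 3, (E3) and (E1), $V$ is emulated on $G$ with bounded depth and width $O(W)$.

Let $\hat V$ be a network that matches $V$ on $G$ within $h^\gamma$ in $C^2$. To suppress its values outside $G$, define

$$
\pi(y)=\prod_{j=1}^d\ \sum_{t}\big(H(y_j-t+0.8\ell)-H(y_j-t-0.8\ell)\big),
$$

where $t$ runs over the distinct $j$th coordinates of the centers. The function $\pi$ is $O(h^{-4})$ in $C^2$. With two derivatives, $\pi-1$ is exponentially small on $\operatorname{supp}V$, and $\pi$ is exponentially small outside $G$. Since $\hat V$ is polynomially bounded in $C^2$ everywhere,

$$
\pi\hat V-V=\pi(\hat V-V)+(\pi-1)V=O(h^{\gamma-4})\quad\text{in }C^2(h^{-1}\overline\Omega).
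$$

Computing $\pi\hat V$ requires $O(W)$ more neurons and one more layer. Hence $V$ is emulated on the whole domain. Summing over the parity classes gives two functions $V^{\rm out}$ and $V^{\rm in}$, emulated with bounded depth and width $O(W)$.

*Step 5: conclusion.* Return to the variable $x$. Since $h\ell\to0$, the translates of $\chi$ from active blocks sum to $1$ near $\operatorname{supp}\eta$. By (A.8) and Step 2, $V^{\rm out}-u$ is negligible in $C^2$ on $\overline{\Omega_0}\cap\operatorname{supp}\eta$. Likewise, $V^{\rm in}-u$ is negligible in $C^2$ on each $\overline{\Omega_k}$.

Near the support of $1-\eta$, the function $u$ is bounded and harmonic, with fixed smooth boundary data. So $(1-\eta)u$ has uniformly bounded derivatives of every order on $\overline\Omega$, and it extends to a cube with the same property. By (E3) and (E1), the pair

$$
v=\eta V^{\rm out}+(1-\eta)u,\qquad v'=V^{\rm in}
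$$

is emulated with some depth $L_1$ and width $O(W)$. Neither $L_1$ nor the constant in the width depends on the accuracy. Applying (E5) with $s_k=0$ proves the approximation statement.

Finally, use that statement with an exponent $\alpha'>\alpha$. The resulting network has $\mathcal E\le Ch^{-2}K^{-2\alpha'}$. Assumption 2, (2.2) and Lemma 3.1 give

$$
\|u_{\hat\theta}-u\|^2\le C\big(K^{a-2\alpha'}h^{-2}+\varepsilon\big).
$$

For large $\alpha'$, this is the asserted bound. The comparison network has equal inclusion adapters, so the same argument applies to the restricted class. ∎
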